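# Covering the Mean Response of an Approximating Regression Under Every Distribution

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

When a linear model is only an approximation, the usual target is the population least squares fit. No interval for it can be both short and valid for all populations, because points of high leverage that are too rare to be sampled can move it. We show that the least squares fit has an extension for which such intervals exist.

For each cap $\lambda$ we define an equivariant linear fit that exists for every distribution. It equals least squares whenever the joint population leverage of predictors and response is at most $\lambda$. Let there be $p$ predictors, put $q=p+2$, and fix the confidence level. Assuming only i.i.d. sampling and $N\gtrsim\lambda\log q$, we give an explicit finite-sample confidence ellipsoid for this fit. For $\lambda\gtrsim q$ we give a band that covers its mean response marginally, with half-width at most a constant times the RMSE times $\sqrt{\lambda\log q/N}$. At the 95% level, no guarantee of this form over the whole range of $N$ can lower the order $\lambda\log q$, whichever extension of least squares is chosen.

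When the observed hat values pass a check, the ordinary sandwich interval, with an explicit correction, can replace the band. The resulting procedure is still valid for every distribution in finite samples. With a suitably growing cap, the correction and the change of target are negligible in fixed dimension under slightly more than four moments. For marginal coverage with sub-Gaussian data, they remain negligible up to $p=o(N/\log^9N)$.

## 2 Introduction

Classical theory covers the mean response at $x$ with the interval

$$x^T\hat\beta_{LS}\ \pm\ t_{\alpha/2,\,N-p-1}\;s\,\sqrt{x^T(\mathbf X^T\mathbf X)^{-1}x},\tag{2.1}$$

where $s$ is the residual standard error. The guarantee requires a linear response surface and homoskedastic Gaussian errors. In the assumption-lean view of regression (White, 1980; Buja et al., 2019), the cases are merely i.i.d., and the target is the population least squares approximation $x^T\beta_{LS}$.

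Pitkin (2014, Section 4.6) asked for intervals that cover this target *marginally*, at a future $x$ drawn from the population. He also showed how badly the available methods can fail. With $y=x^2$, lognormal $x$ and $N=50$, the nominal 95% interval (2.1) covered 20% of the time, and calibration by the pairs bootstrap raised this only to 64%. He traced the failure to improbable points of high leverage in regions of nonlinearity, and he suggested a turn toward robust methods.

For the least squares target the obstacle cannot be removed. It is of the kind found by Bahadur and Savage (1956), and it persists for bounded responses. A robust loss does not help either. Put mass $\eta$ evenly on $(x,y)=(\pm M,0)$ and the rest evenly on $\pm(1,1)$. The least squares, least absolute deviation and Huber slopes all equal 1 when $\eta=0$. For any $\eta>0$ they all tend to 0 as $M\to\infty$.

This leaves a basic question. Is there a linear approximation that agrees with least squares on well-behaved populations, and that can be covered at essentially the classical width for *all* populations? We show that there is, and that the sandwich interval already covers it when the observed hat values are small.

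Existing guarantees restrict the population. McCarthy et al. (2018) calibrate by the double bootstrap under regularity conditions. Chang, Kuchibhotla and Rinaldo (2023) assume moment bounds and reach $p=o(N^{2/3})$, up to logarithms, after correcting a bias that matters once $p\gg\sqrt N$. Romano and Wolf (2000) combined finite-sample validity with asymptotic efficiency for bounded means. Derumigny, Girard and Guyonvarch (2025) do so for least squares coefficients over classes with bounded moments, and theirs is the closest antecedent of our Section 5. The finite-sample ellipsoids of Szentpéteri and Csáji (2026) and of Ramdas and Martinez-Taboada (2026) presuppose a linear model. Mourtada, Vaškevičius and Zhivotovskiy (2022) allow arbitrary predictors, but they bound the risk of nonlinear prediction rules and do not give confidence sets.

Several of our ingredients are known. The weights below are those of a Huber-type M-functional of scatter (Maronna, 1976), and reading a regression off such a matrix goes back to Maronna and Morgenthaler (1986). Concentration for Maronna's estimator has been proved under distributional assumptions (Romanov, Kur and Nadler, 2023). For finite point sets, Cohen et al. (2015) showed that leverage can be capped by reweighting few points. They also applied matrix concentration to the reweighted points, which is the idea behind one half of Lemma 4.1. Comparing fits along a ladder of outlier thresholds, and averaging over the ladder, is a device from differential privacy (Brown, Hopkins and Smith, 2023; Brown et al., 2024), where it gives stability near outlier-free datasets. Our contribution is a two-sided comparison between an arbitrary population and its sample, and the inference that follows from it.

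Section 3 defines the target and Section 4 covers it. Section 5 treats the sandwich interval, and Section 6 combines the two constructions. Section 7 gives lower bounds, and Section 8 concludes. Proofs are in the technical appendix.

## 3 Populations and Targets of Estimation

### 3.1 Least squares and leverage

Let $X=(1,X_1,\dots,X_p)^T$, $Z=(X^T,Y)^T$ and $q=p+2$. The sample $Z_1,\dots,Z_N$ and a future case $Z_0$ are i.i.d. from an arbitrary distribution $P$. From here on, a subscript $i$ on $X$, $Y$ or $Z$ indexes cases. A hat marks a quantity computed from the empirical distribution. We write $A\preceq B$ when $B-A$ is positive semidefinite, and $A^+$ for the pseudoinverse.

A positive semidefinite $q\times q$ matrix $V$ defines a regression, a residual variance and a seminorm:

$$\beta(V)=V_{XX}^+V_{XY},\qquad \sigma^2(V)=V_{YY}-V_{YX}V_{XX}^+V_{XY},\qquad \|b\|_V^2=b^TV_{XX}b .$$

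When $\Sigma=E[ZZ^T]$ exists, $\beta_{LS}=\beta(\Sigma)$. In the sample, $\hat\beta_{LS}=\beta(\hat\Sigma)$, and $\hat\sigma=\sigma(\hat\Sigma)$ is the RMSE with divisor $N$.

For nonsingular $\Sigma$, the *leverage* of $z=(x,y)$ is

$$\ell(z)=z^T\Sigma^{-1}z=x^T\Sigma_{XX}^{-1}x+(y-x^T\beta_{LS})^2/\sigma^2(\Sigma).$$

Its mean is $q$. Let $\mathcal L_\lambda$ be the class of populations with leverage at most $\lambda$, meaning that $\Sigma$ exists and $ZZ^T\preceq\lambda\Sigma$ almost surely.

### 3.2 Capping the leverage

For positive semidefinite $U$, put

$$w_U(z)=\max\{w\in[0,1]:\ w\,zz^T\preceq U\},\qquad T(U)=E[w_U(Z)ZZ^T].$$

For nonsingular $U$ the weight is $\min\{1,1/(z^TU^{-1}z)\}$. The expectation is finite without any moment condition.

**Lemma 3.1.** *For every $P$ and $\lambda>0$ there is a largest positive semidefinite matrix $U_\lambda$ satisfying $U\preceq\lambda T(U)$, and it satisfies the relation with equality. Write*

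$$w_\lambda=w_{U_\lambda},\qquad V_\lambda=U_\lambda/\lambda=E[w_\lambda(Z)ZZ^T].$$

*Then $U_\lambda$, $w_\lambda$ and $V_\lambda$ are nondecreasing in $\lambda$, and $P(w_\lambda(Z)<1)\le q/\lambda$. If $P\in\mathcal L_\lambda$, then $V_\lambda=\Sigma$.*

Thus $w_\lambda$ is the mildest downweighting after which no point has leverage above $\lambda$. The sample version is the limit of the iteration $U\leftarrow\lambda\hat T(U)$ started at $\lambda\hat\Sigma$.

### 3.3 The target

The obvious candidate, $\beta(V_\lambda)$, cannot be estimated uniformly. Take $p=0$, $\lambda>2$ and $Y\sim\mathrm{Bernoulli}(\eta)$. Then $\beta(V_\lambda)$ jumps from $0$ to $1/\lambda$ as $\eta$ reaches $1/\lambda$. We therefore average over caps.

**Definition 3.2.** Let $\Pi$ be the orthogonal projection onto the range of $(V_\lambda)_{XX}$. The *capped least squares coefficient* is

$$\beta_\lambda=\int_0^1\Pi\,\beta(V_{\lambda e^t})\,dt .$$

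Its estimate $\hat\beta_\lambda$ is the same functional of the empirical distribution.

As in rank-deficient least squares, we call $x$ *estimable* if $\Pi x=x$. The future $X_0$ is estimable whenever $w_\lambda(Z_0)>0$, hence with probability at least $1-q/\lambda$.

**Proposition 3.3.** *The coefficient $\beta_\lambda$ exists for every $P$ and has the following properties.*

(a) *If $P\in\mathcal L_\lambda$, then $\beta_\lambda=\beta_{LS}$. If $\Sigma$ is nonsingular and $E[ZZ^T1\{\ell(Z)>\lambda/2\}]\preceq\kappa\Sigma$ with $\kappa\le1/2$, then $\|\beta_\lambda-\beta_{LS}\|_\Sigma\le3\kappa\,\sigma(\Sigma)$.*

(b) *Fitted values at estimable $x$ are equivariant under $(X,Y)\mapsto(AX,\,cY+b^TX)$, for invertible $A$ and $c\ne0$. If $Y-X^Tb_0$ is symmetric about zero given $X$, they equal $x^Tb_0$.*

(c) *$E[w_\lambda(Z)(Y-X^T\beta_\lambda)^2]\le\sigma^2(V_{e\lambda})\le\inf_bE(Y-X^Tb)^2$.*

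(d) *If $P(|Y-X^Tb|>K)\le1/(2\lambda)$ for some $b$ and $K\ge0$, then $\sigma^2(V_\lambda)\le2K^2$.*

By (a), the two targets differ only on account of rare points of high leverage. By (c), once a fraction $q/\lambda$ of the population is set aside, the squared error of $\beta_\lambda$ is no larger than that of least squares on the whole. By (d), the residual scale is controlled even when no moments exist.

## 4 Intervals That Are Correct for Every Population

### 4.1 Precise statement

The family $U_\lambda$ behaves like a matrix-valued quantile function. At a given cap, the sample and population versions may be far apart. Each is nevertheless bracketed by the other at neighboring caps.

**Lemma 4.1.** *For every $P$ and $0<\lambda<\lambda'$, each of the events $U_\lambda\not\preceq\hat U_{\lambda'}$ and $\hat U_\lambda\not\preceq U_{\lambda'}$ has probability at most*

$$q\exp\Big\{-\frac{N\log^2(\lambda'/\lambda)}{2\lambda'}\Big\}.$$

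For a monotone function, integration turns a small horizontal error into a small vertical one. A regression coefficient is not monotone in its Gram matrix, but it is the off-diagonal block of a matrix that is. This leads to the main theorem.

**Theorem 4.2.** *Let $\lambda\ge1$, $0<\gamma<1$, $L=\log(6q^2/\gamma)$ and $N\ge144\lambda L$. Put $\Delta=\hat\beta_\lambda-\beta_\lambda$. For every $P$, with probability at least $1-\gamma$,*

$$\max\big\{\|\Delta\|_{\hat V_{\lambda/2}},\ \|\Delta\|_{V_{\lambda/2}}\big\}\ \le\ 17\sqrt{\frac{\lambda L}{N}}\ \min\big\{\sigma(\hat V_{5\lambda}),\ \sigma(V_{5\lambda})\big\}.\tag{4.1}$$

*With $L=\log(qN/\gamma)$ instead, (4.1) holds with probability at least $1-\gamma$ simultaneously for all submodels.*

A submodel is defined by deleting the rows and columns of the omitted predictors from every $V_{\lambda'}$ and $\hat V_{\lambda'}$, so that all submodels share the same weights. On $\mathcal L_\lambda$ their targets are the usual submodel least squares coefficients.

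The hatted terms of (4.1) form a confidence ellipsoid computed from the data alone. The unhatted terms give a root-$N$ error bound for every distribution.

### 4.2 Nonparallel and parallel bands

Write $\tilde\sigma=\sigma(\hat V_{5\lambda})$. It never exceeds the RMSE $\hat\sigma$.

**Corollary 4.3.** *For every $P$ and $0<\gamma<1$:*

(a) *Let $\lambda\ge1$, $L=\log(6q^2/\gamma)$ and $N\ge144\lambda L$. With probability at least $1-\gamma$, simultaneously for all $x$ in the range of $A=(\hat V_{\lambda/2})_{XX}$,*

$$x^T\beta_\lambda\in x^T\hat\beta_\lambda\pm17\,\tilde\sigma\sqrt{\lambda L\,x^TA^+x/N}.$$

(b) *Let $\lambda\ge6q/\gamma$, $L=\log(18q^2/\gamma)$ and $N\ge144\lambda L$. Then*

$$\Pr\Big(X_0^T\beta_\lambda\in X_0^T\hat\beta_\lambda\pm30\,\tilde\sigma\sqrt{\lambda L/(\gamma N)}\Big)\ge1-\gamma.\tag{4.2}$$

*With $L=\log(3qN/\gamma)$, (4.2) holds for a submodel selected from the sample by any rule.*

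For fixed $\gamma$ and $\lambda=6q/\gamma$, the half-width in (4.2) is of order $\tilde\sigma\sqrt{q\log q/N}$. The typical half-width of (2.1) is of order $\hat\sigma\sqrt{q/N}$. Giving up every assumption on the population thus costs a factor of order $\sqrt{\log q}$. Arbitrary model selection changes only the logarithm.

## 5 The Sandwich Interval

The bands above are sized for the worst case. Often the sample itself can show that a shorter interval suffices. Let $r_i$ be the least squares residuals, and put

$$r_{\max}=\max_i|r_i|,\qquad h(x)=x^T(\mathbf X^T\mathbf X)^{-1}x,\qquad SE_{sand}^2(x)=\sum_i\big(x^T(\mathbf X^T\mathbf X)^{-1}X_i\big)^2r_i^2 .$$

Let $\mathcal C$ be the observable event that the data matrix $[\mathbf X\ \mathbf Y]$ has full column rank and all its hat values are at most $\lambda/(2N)$. Equivalently, $Z_i^T\hat\Sigma^{-1}Z_i\le\lambda/2$ for all $i$. Write $z_{\alpha/2}$ for the upper $\alpha/2$ normal quantile.

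**Theorem 5.1.** *Let $\lambda\ge1$ and $0<\gamma\le\alpha<1$. Suppose that $\varepsilon=\sqrt{\lambda\log(2q/\gamma)/N}\le\gamma/12$, and put*

$$H(x)=z_{\alpha/2}\,SE_{sand}(x)+40\gamma^{-3/2}\big\{\varepsilon\,r_{\max}\sqrt{h(x)}+\varepsilon^2\hat\sigma\big\}.\tag{5.1}$$

*For every $P$,*

$$\Pr\big(\mathcal C\text{ holds and }|X_0^T(\hat\beta_{LS}-\beta_\lambda)|>H(X_0)\big)\le\alpha+9\gamma .$$

*The same bound holds at any fixed vector $x$, in particular for each slope, if $\varepsilon^2\hat\sigma$ in (5.1) is replaced by $\varepsilon^2\hat\sigma\sqrt{Nh(x)}$.*

The center is ordinary least squares, with no bias correction. The leading term multiplies the classical standard error by $SE_{sand}(x)/SE_{lin}(x)$. This is the sample root of the ratio of asymptotic variances (RAV) for the contrast $x$, a connection that Pitkin anticipated.

The factor $\sqrt{Nh(x)}$ is of order $\sqrt q$ at a typical $x$. Marginal coverage does without it, and this is why it extends far beyond $p\asymp\sqrt N$.

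## 6 Procedure

Before seeing the data, fix $\alpha\in(0,1)$, $0<\gamma\le\alpha/11$ and $\lambda\ge6q/\gamma$.

(a) If $N<144\lambda\gamma^{-2}\log(18q^2/\gamma)$, report the whole line.

(b) Otherwise compute the interval (4.2).

(c) If $\mathcal C$ holds, also compute $X_0^T\hat\beta_{LS}\pm H(X_0)$, with $\alpha-10\gamma$ in place of $\alpha$.

(d) Report the shortest interval computed.

For a fixed $x$, use Corollary 4.3(a) in step (b), taking the whole line if $x$ is outside the stated range. In step (c), use the fixed-$x$ form of $H$.

**Theorem 6.1.**

(a) *For every $P$ and $N$, the reported interval covers $X_0^T\beta_\lambda$, or $x^T\beta_\lambda$ for fixed $x$, with probability at least $1-\alpha$.*

*In (b) and (c), $\alpha$ is fixed, $N\to\infty$, $\gamma=1/\log N$, and $\Sigma$ is nonsingular.*

(b) *Let $P$ be fixed, with $E|Z|^{4+\nu}<\infty$ for some $\nu>0$, and take $\lambda=\sqrt N/\log^3N$. Then $\beta_\lambda-\beta_{LS}=o(N^{-1/2})$. At a fixed $x$ or at $X_0$, the half-width is at most $z_{\alpha/2}SE_{sand}+o_P(N^{-1/2})$.*

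(c) *Let $P$ vary with $N$, with $q=o(N/\log^9N)$. Suppose that $E\exp\{(v^T\Sigma^{-1/2}Z)^2/K^2\}\le2$ for a fixed $K$ and all unit vectors $v$. Take $\lambda=6q\log^2N$ and write $\sigma=\sigma(\Sigma)$. Then $\|\beta_\lambda-\beta_{LS}\|_\Sigma=o(\sigma/N)$, and the half-width at $X_0$ is at most*

$$z_{\alpha/2}SE_{sand}(X_0)+o_P\big(\sigma\sqrt{q/N}\big).$$

The conditions in (b) and (c) govern only the width and the distance between the two targets. Coverage in (a) does not depend on them.

## 7 Performance Comparison

The next result applies to every method, and to every target that agrees with least squares on $\mathcal L_\lambda$.

**Theorem 7.1.** *Let $p\ge1$ and $\lambda\ge4q$. Let $I(x)$ be an interval computed from the sample and $x$, with $\Pr(X_0^T\beta_{LS}\in I(X_0))\ge0.95$ for all $P\in\mathcal L_\lambda$. Then there is $P\in\mathcal L_\lambda$, with $|Y|\le1$ and $Y$ a function of $X$, under which*

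$$\Pr\Big(\operatorname{length}I(X_0)\ge\tfrac1{90}\min\{1,\sqrt{\lambda/N}\}\Big)\ge\tfrac18 .$$

*If $N\le(\lambda/4)\log(p/25)$, the same conclusion holds with length at least $1/2$.*

Taking $\lambda\ge N$ shows that the uncapped target has no uniformly shrinking interval, even for bounded and noiseless responses.

The theorem also shows that (4.2) has the right order. Suppose that a method has 95% coverage on $\mathcal L_\lambda$ and half-width at most $\hat\sigma\sqrt{\Lambda/N}$ for all $N\ge\Lambda\ge1$. Since $\hat\sigma\le1$ when $|Y|\le1$, the first bound gives $\Lambda\gtrsim\lambda$. The second, applied at $N=\lceil17\Lambda\rceil$, gives $\lceil17\Lambda\rceil>(\lambda/4)\log(p/25)$. Together they give $\Lambda\gtrsim\lambda\log q$. Corollary 4.3(b) attains this order for all $\lambda\ge120q$. We do not claim that the logarithm is necessary at each individual $N$.

## 8 Conclusion

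Population least squares cannot be covered by short intervals without restrictions on the population. Its restriction to populations of bounded leverage, however, extends to a linear fit that can be. Covering this fit under all distributions requires the same order of sample size as covering least squares on the restricted class. Under the conditions of Theorem 6.1, the guarantee is available at the width of the sandwich interval.

Two limitations should be kept in view. Outside $\mathcal L_\lambda$ the target depends on the cap, which must be chosen in advance and reported. The constants are also large, so the intervals are uninformative at sample sizes like $N=50$. Reducing them, perhaps by resampling $\hat\beta_\lambda$, is left open.

## 9 Technical Appendix

### 9.1 Tools

**Gram matrices.** Write $V[b,c]$ for the quadratic form of $V$ at the vector $(-b^T,c)^T$. Completing the square gives

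$$V[b,c]=\|b-c\beta(V)\|_V^2+c^2\sigma^2(V).\tag{9.1}$$

Hence $\sigma^2(\cdot)$ is nondecreasing. If $V\preceq V'$, evaluating both forms at $(b,c)=(\beta(V'),1)$ gives

$$\|\beta(V')-\beta(V)\|_V^2\le\sigma^2(V')-\sigma^2(V).\tag{9.2}$$

We also need

$$V\preceq V'\preceq(1+\kappa)V\quad\Longrightarrow\quad\|\beta(V')-\beta(V)\|_V\le\kappa\,\sigma(V).\tag{9.3}$$

To see this, let $d=\beta(V')-\beta(V)$. The normal equations and Cauchy–Schwarz for the form $V'-V$ give

$$\|d\|_V^2\le\|d\|_{V'}^2=(d^T,0)(V'-V)(-\beta(V)^T,1)^T\le\kappa\|d\|_V\,\sigma(V).$$

**Matrix Chernoff bounds** (Tropp, 2012, Theorem 1.1). Let $S$ be a sum of independent symmetric matrices of size at most $q$, each between $0$ and $I$. Put $g(u)=1-e^u+ue^u$. For $u>0$,

$$\begin{aligned}ES\preceq\mu I&\ \Longrightarrow\ \Pr(\operatorname{eig}_{\max}S\ge e^u\mu)\le qe^{-\mu g(u)},\\ ES=\mu I&\ \Longrightarrow\ \Pr(\operatorname{eig}_{\min}S\le e^{-u}\mu)\le qe^{-\mu g(-u)}.\end{aligned}\tag{9.4}$$

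An upper bound on $ES$ suffices in the first line because deterministic summands may be added. We use $g(u)\ge u^2/2$ and $g(-u)\ge e^{-u}u^2/2$. For $0<u\le1$, the thresholds $(1+u)\mu$ and $(1-u)\mu$ give the familiar bounds $qe^{-\mu u^2/3}$ and $qe^{-\mu u^2/2}$.

**Berry–Esseen bound** (Shevtsova, 2011). For i.i.d. variables $\xi_i$ with variance $v>0$, the distribution function of the standardized mean is within $\frac12E|\xi-E\xi|^3/(v^{3/2}\sqrt N)$ of the standard normal one.

### 9.2 Proof of Lemma 3.1

The definition of $w_U$ gives three facts:

- $w_U$ is nondecreasing in $U$;
- $w_{cU}\le c\,w_U$ for $c\ge1$;
- $U_k\downarrow U$ implies $w_{U_k}\downarrow w_U$.

The same facts hold for $T$, the last by dominated convergence. They imply a comparison principle:

$$U\preceq\lambda T(U)\ \text{ and }\ \lambda T(W)\prec W\quad\Longrightarrow\quad U\preceq W.\tag{9.5}$$

Indeed, $W$ is positive definite, so there is a least $c\ge0$ with $U\preceq cW$. If $c\ge1$, then $U\preceq\lambda T(cW)\preceq c\lambda T(W)\prec cW$, which contradicts minimality.

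Next, $\operatorname{tr}T(cI)=E\min(|Z|^2,c)=o(c)$ as $c\to\infty$. Fix $c$ with $I+\lambda T(cI)\preceq cI$. For $0<\rho\le1$, the iteration $W\leftarrow\rho I+\lambda T(W)$ started at $cI$ decreases to a solution of

$$W_\rho=\rho I+\lambda T(W_\rho).\tag{9.6}$$

By induction along the iteration, $W_\rho$ is nondecreasing in $\rho$. As $\rho\downarrow0$ it decreases to a matrix $U_\lambda=\lambda T(U_\lambda)$. By (9.5), every $U\preceq\lambda T(U)$ lies below each $W_\rho$, and hence below $U_\lambda$. Monotonicity of $U_\lambda$ in $\lambda$ follows from this maximality, and it passes to $w_\lambda$ and $V_\lambda$.

Multiplying (9.6) by $W_\rho^{-1}$ and taking traces gives

$$q\ge\lambda E\min(1,Z^TW_\rho^{-1}Z)\ge\lambda P(w_{W_\rho}(Z)<1).$$

These events increase to $\{w_\lambda(Z)<1\}$ as $\rho\downarrow0$.

If $P\in\mathcal L_\lambda$, then $T(\lambda\Sigma)=\Sigma$, so $U_\lambda\succeq\lambda\Sigma$. Since $V_\lambda\preceq\Sigma$, equality follows. ∎

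In the sample, the iteration started at $\lambda\hat\Sigma$ decreases and stays above $\hat U_\lambda$. Its limit is a fixed point, so it equals $\hat U_\lambda$. In particular $\hat U_\lambda$ is jointly measurable in $\lambda$ and the data.

### 9.3 Proof of Proposition 3.3

The integrand in Definition 3.2 is measurable because $V_{\lambda e^t}$ is monotone in $t$. It is bounded by (9.2).

(a) The first claim follows from Lemma 3.1. For the second, let $G=E[ZZ^T1\{\ell(Z)\le\lambda/2\}]$, so that $G\succeq(1-\kappa)\Sigma\succeq\Sigma/2$. If $\ell(z)\le\lambda/2$, then $zz^T\preceq\lambda G$. Hence $T(\lambda G)\succeq G$, and maximality gives $V_\lambda\succeq G$. Each $V=V_{\lambda e^t}$ therefore satisfies $V\preceq\Sigma\preceq(1+2\kappa)V$. By (9.3), $\|\beta(V)-\beta_{LS}\|_\Sigma\le2\sqrt2\,\kappa\,\sigma(\Sigma)$. Now average over $t$.

(b) For invertible $B$ we have $w_{BUB^T}(Bz)=w_U(z)$. So $Z\mapsto BZ$ sends each $V_{\lambda'}$ to $BV_{\lambda'}B^T$, and equivariance follows from that of weighted least squares. Under the symmetry assumption, $Y\mapsto2X^Tb_0-Y$ preserves $P$. Therefore $x^T\beta_\lambda=2x^Tb_0-x^T\beta_\lambda$.

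(c) For $0\le t\le1$ we have $V_\lambda[\beta(V_{\lambda e^t}),1]\le\sigma^2(V_{\lambda e^t})\le\sigma^2(V_{e\lambda})$. The function $b\mapsto V_\lambda[b,1]$ is convex and is unchanged when $b$ is replaced by $\Pi b$. This gives the first inequality. The second holds because the weights are at most 1.

(d) We have $w_\lambda(z)(y-x^Tb)^2\le\lambda V_\lambda[b,1]$ for all $z$. Splitting the expectation at $K$ gives $V_\lambda[b,1]\le K^2+\frac12V_\lambda[b,1]$. ∎

### 9.4 Proof of Lemma 4.1

Put $u=\log(\lambda'/\lambda)$.

For the first event, let $U=U_\lambda$, which we may assume is nonzero, and work on its range. The matrices $w_U(Z_i)U^{-1/2}Z_iZ_i^TU^{-1/2}$ lie between $0$ and $I$ and have mean $I/\lambda$. By (9.4) with $\mu=N/\lambda$, their sum is at least $(N/\lambda')I$ except with probability $q\exp\{-Nu^2/(2\lambda')\}$. In that case $U\preceq\lambda'\hat T(U)$, so $U\preceq\hat U_{\lambda'}$ by maximality.

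For the second event, let $W=W_\rho$ be the matrix (9.6) at cap $\lambda'$. The matrices $w_W(Z_i)W^{-1/2}Z_iZ_i^TW^{-1/2}$ lie between $0$ and $I$ and have mean at most $I/\lambda'$. By (9.4) with $\mu=N/\lambda'$, we have $\lambda\hat T(W)\prec W$ except with probability $q\exp\{-Nu^2/(2\lambda')\}$. In that case (9.5), applied to the empirical distribution, gives $\hat U_\lambda\preceq W_\rho$. The events $\{\hat U_\lambda\preceq W_\rho\}$ decrease to $\{\hat U_\lambda\preceq U_{\lambda'}\}$ as $\rho\downarrow0$. ∎

### 9.5 Proof of Theorem 4.2

Put $u=3\sqrt{\lambda L/N}\le1/4$, $U(t)=U_{\lambda e^t}$ and $\hat U(t)=\hat U_{\lambda e^t}$. Since $2e^{3/2}<9$, Lemma 4.1 gives, for $s<t\le3/2$,

$$\max\big\{\Pr(U(s)\not\preceq\hat U(t)),\ \Pr(\hat U(s)\not\preceq U(t))\big\}\le q\,e^{-L(t-s)^2/u^2}.\tag{9.7}$$

Hence the following event $\Omega$ has probability at least $1-4qe^{-L}$:

$$\hat U(-2u)\preceq U(-u)\preceq\hat U(0),\qquad \hat U(1)\preceq U(1+u)\preceq\hat U(1+2u).$$

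*Step 1: a monotone form that contains the coefficient.* Let $\mathcal A$ be the range of $U(-u)_{XX}$. If $U\succeq U(-u)$, then $\mathcal A$ lies in the range of $U_{XX}$. By (9.1) we may define a quadratic form on $\mathcal A\times\mathbb R$ by

$$F(U)[a,c]=\min_b\{U[b,c]+2a^Tb\}=-a^TU_{XX}^+a+2c\,a^T\beta(U)+c^2\sigma^2(U).\tag{9.8}$$

The first expression shows that $F$ is nondecreasing in $U$. This is the known monotonicity of the sweep operator (Pascoe and Tully-Doyle, 2022). We identify $F(U)$ with a symmetric matrix of size at most $q$.

Let $f(t)=F(U(t))$ on $[-u,1+u]$, continued as a constant on each side. Put $D=f(1+u)-f(-u)$. For every real $s$,

$$\int_0^1\{f(t+s+u)-f(t+s)\}\,dt=\int_s^{s+u}\{f(t+1)-f(t)\}\,dt\preceq uD.\tag{9.9}$$

*Step 2: integration over caps.* For $t\in[0,1]$ and $k\ge1$, let $J_k(t)$ indicate the event that $t+ku\le1+u$ and $\hat U(t)\not\preceq U(t+ku)$. On $\Omega$, at the first $k$ with $J_k(t)=0$ we have $F(\hat U(t))\preceq f(t+ku)$. When $t+ku>1+u$, this follows from $\hat U(1)\preceq U(1+u)$. Telescoping gives

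$$F(\hat U(t))\preceq f(t+u)+\sum_{k\ge1}J_k(t)\{f(t+(k+1)u)-f(t+ku)\}.$$

Let $R$ be the integral of the last sum over $t\in[0,1]$. It is positive semidefinite, and its range lies in that of $D$. By (9.7) and (9.9),

$$ER\preceq uD\sum_{k\ge1}qe^{-k^2L}\preceq2qe^{-L}uD.$$

Since $R\preceq\operatorname{tr}(D^+R)\,D$, Markov's inequality gives $\Pr(R\not\preceq uD)\le2q^2e^{-L}$.

For the lower side, let $J_k'(t)$ indicate that $t-ku\ge-u$ and $U(t-ku)\not\preceq\hat U(t)$. On $\Omega$,

$$F(\hat U(t))\succeq f(t-u)-\sum_{k\ge1}J'_k(t)\{f(t-ku)-f(t-(k+1)u)\},$$

and the integral of this sum is bounded in the same way.

Now integrate both inequalities and use (9.9) once more. Except with probability $(4q+4q^2)e^{-L}\le\gamma$, the event $\Omega$ holds and

$$-2uD\preceq\Gamma\preceq2uD,\qquad\text{where }\Gamma=\int_0^1\{F(\hat U(t))-F(U(t))\}\,dt.\tag{9.10}$$

*Step 3: the off-diagonal block.* On $\Omega$, each $a\in\mathcal A$ is estimable in both the population and the sample. Also $\beta(\cdot)$ is unchanged when its argument is rescaled. So (9.8) gives $\Gamma[a,c]-\Gamma[a,-c]=4c\,a^T\Delta$. With $s_+=\sigma(U(1+u))$, it also gives

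$$D[a,c]+D[a,-c]\le2\{a^TU(-u)_{XX}^+a+c^2s_+^2\}.$$

By (9.10), $c\,|a^T\Delta|\le u\{a^TU(-u)_{XX}^+a+c^2s_+^2\}$ for all $c>0$. Optimizing over $c$ and taking $a=U(-u)_{XX}\Delta$ yields

$$\|\Delta\|_{U(-u)}\le2u\,s_+ .$$

On $\Omega$, the matrix $U(-u)$ dominates both $\lambda e^{-1/2}V_{\lambda/2}$ and $\lambda e^{-1/2}\hat V_{\lambda/2}$. Likewise $U(1+u)$ is dominated by both $\lambda e^{3/2}V_{5\lambda}$ and $\lambda e^{3/2}\hat V_{5\lambda}$. This proves (4.1) with constant $6e<17$.

*Step 4: all submodels.* Now let $L=\log(qN/\gamma)$, and put $B=\int_0^1\{J_1(t)+J_1'(t)\}\,dt$. By (9.7) and Markov's inequality, $\Omega\cap\{B\le u\}$ fails with probability at most

$$(4+2/u)\,qe^{-L}\le\sqrt N\,qe^{-L}\le\gamma.$$

This event does not depend on the submodel. Form $F$, $f$ and $D$ from the blocks of any one submodel. On $\Omega$,

$$f(t-u)-J_1'(t)D\preceq F(\hat U(t))\preceq f(t+u)+J_1(t)D.$$

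When $B\le u$, integration gives (9.10), and Step 3 applies unchanged. ∎

### 9.6 Proof of Corollary 4.3

Part (a) is Cauchy–Schwarz applied to (4.1).

For (b), use Theorem 4.2 with $\gamma/3$. Condition on a sample for which (4.1) holds, and put $r=17\tilde\sigma\sqrt{\lambda L/N}$. Then $E[w_{\lambda/2}(Z_0)(X_0^T\Delta)^2]\le r^2$. By Lemma 3.1 and Markov's inequality,

$$\Pr\big(|X_0^T\Delta|>r\sqrt{3/\gamma}\ \big|\ \text{sample}\big)\le2q/\lambda+\gamma/3\le2\gamma/3 .$$

Finally, $17\sqrt3<30$. A selected submodel is fixed once the sample is given, so the same argument applies to it. ∎

### 9.7 Proof of Theorem 5.1

Write $L=\log(2q/\gamma)\ge1$, so that $\varepsilon^2=\lambda L/N$. Write $z=z_{\alpha/2}$. Chebyshev's inequality gives $z\le\alpha^{-1/2}\le\gamma^{-1/2}$.

*Step 1: reduction to a population of bounded leverage.* Let $\mathcal H=\{w_\lambda=1\}$, $\pi=P(Z\notin\mathcal H)$ and $G=E[ZZ^T1_{\mathcal H}(Z)]$.

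On $\mathcal C$ we have $Z_iZ_i^T\preceq(\lambda/2)\hat\Sigma=\hat U_{\lambda/2}$ for all $i$. By Lemma 4.1, $\hat U_{\lambda/2}\preceq U_\lambda$ except with probability $\gamma$. Apart from that exception, $\mathcal C$ implies that the whole sample lies in $\mathcal H$.

If $\pi>L/N$, the whole sample lies in $\mathcal H$ with probability at most $e^{-L}\le\gamma$. If $G$ is singular, a sample in $\mathcal H$ almost surely fails $\mathcal C$. In either case $\Pr(\mathcal C)\le2\gamma$, and there is nothing to prove.

So assume that $\pi\le L/N$ and $G$ is nonsingular. For $0\le t\le1$, the matrix $V=V_{\lambda e^t}$ satisfies $G\preceq V\preceq G+e\lambda\pi V$. Hence $V\preceq(1+3\varepsilon^2)G$. By (9.3),

$$\|\beta_\lambda-\beta(G)\|_G\le3\varepsilon^2\sigma(G),$$

and $ZZ^T\preceq2\lambda G$ whenever $Z\in\mathcal H$.

Replace each $Z_i$, including $Z_0$, by $Z_i1_{\mathcal H}(Z_i)$. This leaves a sample in $\mathcal H$ unchanged, and it changes $Z_0$ with probability $\pi\le\gamma$. Then pass to the coordinates $G_{XX}^{-1/2}X$ and $(Y-X^T\beta(G))/\sigma(G)$. This divides both sides of the inequality in the theorem by $\sigma(G)$. Keeping the symbol $\beta_\lambda$ for the transformed target, we have

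$$EZZ^T=I,\qquad|Z|^2\le2\lambda,\qquad|\beta_\lambda|\le3\varepsilon^2.$$

*Step 2: the sample Gram matrix.* By the Chernoff bounds, $\|\hat\Sigma-I\|\le3\varepsilon\le1/4$ except with probability $\gamma$. Put $S=\hat\Sigma_{XX}$ and $m=\hat E[XY]$, so that $\hat\beta_{LS}=S^{-1}m$. On this event $|m|\le3\varepsilon$ and $\|S^{-1}-I\|\le4\varepsilon$. Consequently

$$|\hat\beta_{LS}-m|\le12\varepsilon^2,\qquad\hat E(X^T\hat\beta_{LS})^2\le12\varepsilon^2,\qquad\hat\sigma^2\ge\tfrac34,\qquad|x|^2\le\tfrac54Nh(x).\tag{9.11}$$

*Step 3: the residuals bound a population clipping level.* Since $EY^2=1>32\varepsilon^2$, there is a nonrandom $\tau>0$ with $E(|Y|-\tau)_+^2=32\varepsilon^2$. The variable $(|Y|-\tau)_+^2$ lies in $[0,2\lambda]$. By the scalar Chernoff bound, its sample mean is at least $16\varepsilon^2$ except with probability $e^{-2L}\le\gamma$.

On the other hand, $(|Y_i|-r_{\max})_+\le|X_i^T\hat\beta_{LS}|$. So (9.11) gives $\hat E(|Y|-r_{\max})_+^2\le12\varepsilon^2$. Therefore $\tau\le r_{\max}$.

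Let $Y^\tau$ be $Y$ clipped to $[-\tau,\tau]$. The vector $(\hat E-E)[X(Y-Y^\tau)]$ has mean squared length at most $64\lambda\varepsilon^2/N\le64\varepsilon^4$. Recall that $E[XY]=0$. Except with further probability $\gamma$,

$$\hat\beta_{LS}-\beta_\lambda=(\hat E-E)[XY^\tau]+d,\qquad|d|\le23\varepsilon^2\gamma^{-1/2}.\tag{9.12}$$

*Step 4: the linear term.* Fix $x$. Let $\xi=x^TXY^\tau$, with variance $v$. It is bounded in absolute value by $B=\sqrt{2\lambda}\,|x|\tau$. We claim that, except with probability $\alpha+2\gamma$,

$$|(\hat E-E)\xi|\le z\sqrt{\hat E\xi^2/N}+3\gamma^{-3/2}B/N.\tag{9.13}$$

The case $v=0$ is trivial. If $2B/\sqrt{vN}\le\gamma$, Berry–Esseen gives $|(\hat E-E)\xi|\le z\sqrt{v/N}$ except with probability $\alpha+\gamma$. Otherwise $\sqrt{v/N}<2B/(\gamma N)$, and Chebyshev gives $|(\hat E-E)\xi|\le2\gamma^{-3/2}B/N$ except with probability $\gamma$.

Moreover, $\operatorname{Var}(\hat E\xi^2)\le B^2E\xi^2/N$. By Chebyshev again,

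$$\sqrt v\le\sqrt{E\xi^2}\le\sqrt{\hat E\xi^2}+B/\sqrt{N\gamma}$$

except with probability $\gamma$. This proves (9.13).

*Step 5: comparison with the sandwich.* We have $|\xi_i|\le|x^TX_iY_i|$, and

$$x^TX_iY_i=x^TS^{-1}X_ir_i+x^T(I-S^{-1})X_ir_i+(x^TX_i)(X_i^T\hat\beta_{LS}).$$

Put $Q=N^{-1}\hat E[(X^T\hat\beta_{LS})^2XX^T]$. By (9.11), $\operatorname{tr}Q\le24\varepsilon^4$. Minkowski's inequality gives

$$\sqrt{\hat E\xi^2/N}\le SE_{sand}(x)+5\varepsilon r_{\max}|x|/\sqrt N+\sqrt{x^TQx}.$$

Also $B/N\le\sqrt2\,\varepsilon r_{\max}|x|/\sqrt N$. Combining these bounds with (9.11)–(9.13),

$$|x^T(\hat\beta_{LS}-\beta_\lambda)|\le z\,SE_{sand}(x)+11\gamma^{-3/2}\varepsilon r_{\max}\sqrt{h(x)}+|x^Td|+\gamma^{-1/2}\sqrt{x^TQx}.$$

For fixed $x$, the last two terms sum to at most $28\gamma^{-1/2}\varepsilon^2|x|\le40\gamma^{-1/2}\varepsilon^2\hat\sigma\sqrt{Nh(x)}$.

For $x=X_0$, apply Step 4 conditionally on $X_0$. The vector $d$ and the matrix $Q$ depend only on the sample, and $EX_0X_0^T=I$. By Markov's inequality, $(X_0^Td)^2\le|d|^2/\gamma$ and $X_0^TQX_0\le\operatorname{tr}Q/\gamma$, except with probability $2\gamma$ in total. The last two terms then sum to at most $28\varepsilon^2/\gamma\le40\varepsilon^2\hat\sigma/\gamma$.

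The exceptional probabilities in Steps 1–5 are $2\gamma$, $\gamma$, $2\gamma$, $\alpha+2\gamma$ and $2\gamma$. Their sum is $\alpha+9\gamma$. ∎

### 9.8 Proof of Theorem 6.1

(a) If the procedure passes step (a), the sample size conditions of Corollary 4.3 and Theorem 5.1 both hold. A miss requires one of the computed intervals to miss. Its probability is at most $\gamma+(\alpha-10\gamma)+9\gamma=\alpha$.

In (b) and (c), the requirements on $\gamma$, $\lambda$ and $N$ hold for all large $N$. Put $L=\log(2q/\gamma)$.

(b) We have $E[\ell\,1\{\ell>\lambda/2\}]=O(\lambda^{-1-\nu/2})=o(N^{-1/2})$. This quantity may serve as $\kappa$ in Proposition 3.3(a), which proves the claim about the targets.

Next, $\max_i|Z_i|^2=O_P(N^{2/(4+\nu)})=o_P(\lambda)$ and $\hat\Sigma\to\Sigma$. Hence $\Pr(\mathcal C)\to1$. On $\mathcal C$ we have $r_i^2/\hat\sigma^2\le Z_i^T\hat\Sigma^{-1}Z_i\le\lambda/2$. Since $h=O_P(1/N)$ and $L=O(\log\log N)$, either form of the correction in (5.1) is $O_P(\gamma^{-3/2}\lambda L/N)=o_P(N^{-1/2})$. Finally $SE_{sand}=O_P(N^{-1/2})$, so replacing $\alpha$ by $\alpha-10\gamma$ also costs $o_P(N^{-1/2})$.

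(c) By equivariance we may take $\Sigma=I$. The standard net bounds for sub-Gaussian vectors (Vershynin, 2018, Chapter 4) give $P(|Z|^2>C_K(q+t))\le e^{-t}$ for $t\ge0$, and $\|\hat\Sigma-I\|=O_P(\sqrt{q/N})$.

It follows that $E[|Z|^21\{|Z|^2>\lambda/2\}]$ decays faster than any power of $N$. Proposition 3.3(a) then gives the claim about the targets. It also follows that $\max_i|Z_i|^2=O_P(q+\log N)=o_P(\lambda)$, so $\Pr(\mathcal C)\to1$.

All leave-one-out Gram matrices are uniformly within $o_P(1)$ of $I$. So with probability tending to one, all leave-one-out coefficients $\hat\beta_{(i)}$ have length at most 1. Now $|r_i|\le|Y_i-X_i^T\hat\beta_{(i)}|$. Given the other cases, the right side is sub-Gaussian with scale at most $K(1+|\hat\beta_{(i)}|)$. A union bound gives $r_{\max}=O_P(\sqrt{\log N})$.

We also have $h(X_0)=O_P(q/N)$ and $\varepsilon^2=O(q\log^3N/N)$. The correction in (5.1), divided by $\sqrt{q/N}$, is therefore

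$$O_P\Big(\sqrt{q\log^7N/N}+\sqrt{q\log^9N/N}\Big)=o_P(1).$$

Replacing $\alpha$ by $\alpha-10\gamma$ costs $O(\gamma)SE_{sand}(X_0)$. This is at most $O(\gamma)\,r_{\max}\sqrt{h(X_0)}=o_P(\sqrt{q/N})$. ∎

### 9.9 Proof of Theorem 7.1

We list only the $p$ nonconstant predictors. For $v\in\mathbb R^p$ and $M>1$, put mass $\eta_j/2$ at each of the points $(\pm Me_j,0)$, for $j=1,\dots,p$. Put mass $\pi/2$ at each of $\pm(v,1)$, where $\pi=1-\sum_j\eta_j$. By symmetry the intercept is zero. By the Sherman–Morrison formula, the least squares fit at $v$ is

$$\theta=\frac{\pi k}{1+\pi k},\qquad k=\sum_j\frac{v_j^2}{M^2\eta_j}.$$

Let $\eta=2/\lambda$. Let $P_0$ have all $\eta_j=\eta$, and write $\pi_0$ for its value of $\pi$.

In each distribution used below, every atom has mass at least $1/\lambda$. This gives $zz^T\preceq\lambda\Sigma$ at every atom, so the distribution lies in $\mathcal L_\lambda$. The point $v$ has mass at least $1/4$, because $(p+1)\eta\le1/2$. Marginal coverage therefore forces $I(v)$ to contain the fit at $v$ with probability at least $0.8$.

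Suppose that the fit at $v$ is $\theta_0$ under $P_0$, and $\theta_1$ under each of some alternatives. Suppose also that a mixture of their sample laws is within $0.1$ of $P_0^N$ in total variation. Then under $P_0$, the interval $I(v)$ contains both values with probability at least $0.8+0.7-1=1/2$. Hence $I(X_0)$ has length at least $|\theta_0-\theta_1|$ with probability at least $1/8$.

*First bound.* Take $v=e_1$ and $M^2=\pi_0/\eta$, so that $\theta_0=1/2$. Let $P_1$ have $\eta_1=(1+u)\eta$, where $u=\min\{1,\sqrt{\lambda/N}\}/15$. Then $\theta_1\le1/(2+u)$, so $\theta_0-\theta_1\ge u/6$. The chi-square divergence of $P_1$ from $P_0$ is

$$\eta u^2+\eta^2u^2/\pi_0\le4u^2/\lambda .$$

It bounds the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance between the sample laws is at most $u\sqrt{2N/\lambda}<0.1$.

*Second bound.* Take $v=(1,\dots,1)^T$ and $M^2=p\pi_0/\eta$, so that again $\theta_0=1/2$. Let $P_j$ be $P_0$ conditioned to avoid the two points $\pm Me_j$. Under $P_j$ the design has full rank and the response equals the $j$th predictor. The fit at $v$ is therefore 1.

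The likelihood ratio of $P_j^N$ to $P_0^N$ is

$$R_j=(1-\eta)^{-N}\,1\{\text{no case falls at }\pm Me_j\}.$$

Under $P_0^N$ we have $ER_j^2=(1-\eta)^{-N}\le e^{4N/\lambda}$. For $j\ne k$ we have $ER_jR_k=\{(1-2\eta)/(1-\eta)^2\}^N\le1$. The uniform mixture of the $P_j^N$ thus has chi-square divergence at most $e^{4N/\lambda}/p\le1/25$ from $P_0^N$. Its total variation distance from $P_0^N$ is at most $\frac12\sqrt{1/25}=0.1$. ∎

## Bibliography

R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27:1115–1122, 1956.

G. Brown, S. B. Hopkins, and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *Conference on Learning Theory*, 2023.

G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. C. Perdomo, and A. Smith. Insufficient statistics perturbation: stable estimators for private least squares. arXiv:2404.15409, 2024.

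A. Buja, L. Brown, R. Berk, E. George, E. Pitkin, M. Traskin, K. Zhang, and L. Zhao. Models as approximations I: consequences illustrated with linear regression. *Statistical Science*, 34:523–544, 2019.

W. Chang, A. K. Kuchibhotla, and A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795, 2023.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *Innovations in Theoretical Computer Science*, 2015. arXiv:1408.5099.

A. Derumigny, L. Girard, and Y. Guyonvarch. Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776, 2025.

R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 4:51–67, 1976.

R. Maronna and S. Morgenthaler. Robust regression through robust covariances. *Communications in Statistics: Theory and Methods*, 15:1347–1365, 1986.

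D. McCarthy, K. Zhang, L. Brown, R. Berk, A. Buja, E. George, and L. Zhao. Calibrated percentile double bootstrap for robust linear regression inference. *Statistica Sinica*, 28, 2018. arXiv:1511.00273.

J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. *Mathematical Statistics and Learning*, 4, 2022.

J. E. Pascoe and R. Tully-Doyle. Monotonicity of the principal pivot transform. *Linear Algebra and its Applications*, 643, 2022.

E. Pitkin. *Inference for Approximating Regression Models*. PhD dissertation, University of Pennsylvania, 2014.

A. Ramdas and D. Martinez-Taboada. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058, 2026.

J. P. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics*, 28:756–778, 2000.

E. Romanov, G. Kur, and B. Nadler. Tyler's and Maronna's M-estimators: non-asymptotic concentration results. *Journal of Multivariate Analysis*, 2023. arXiv:2206.10167.

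I. Shevtsova. On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554, 2011.

S. Szentpéteri and B. C. Csáji. Distribution-free confidence ellipsoids for ridge regression with PAC bounds. arXiv:2601.13436, 2026.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. White. Using least squares to approximate unknown regression functions. *International Economic Review*, 21:149–170, 1980.
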